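# Maximizing General Set Functions with Narrow Submodular Decompositions

Claude

*Autonomous unpublished manuscript*

**Abstract:** After scaling, every set function $\theta:2^V\to\mathbb R$ equals $f-\delta$, with $f$ submodular and $\delta$ the cut function of a graph $G$. We determine how well a non-negative $\theta$ can be maximized from value queries when $G$ has pathwidth $w$: the optimal approximation ratio is $\Theta(1/w)$. The algorithm runs in polynomial time for each fixed $w$, and needs neither monotonicity nor a bound on the degrees of $G$. The matching lower bound is unconditional. Underlying the algorithm is a $1/(4h+1+\varepsilon)$-approximation for graphs that are taken apart by $h$ rounds of small separators. For polylogarithmic treewidth it gives the optimal quasi-polynomial-time ratio, $\Theta(\log\log n/\log n)$. Finally, we show that pathwidth cannot be replaced by treewidth: on graphs of treewidth $w$, no polynomial-time algorithm has ratio better than $O(w^{-2}\log w)$.

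## §1. Introduction

Submodular functions model diminishing returns. A non-negative one can be maximized to within a factor $1/2$ [2], and polynomially many queries can do no better [7]. Many objectives, however, also contain elements that reinforce one another. Byrnes [3] observed that any such objective is a submodular function minus the cut function of a graph $G$, and built a branch and bound method on this decomposition. He argued that a sparse $G$ should make maximization easier, but his worst-case bound is exponential in $n=|V|$ whatever $G$ may be. In this paper we ask what the structure of $G$ is worth.

Small separators are the natural structure to try, but ordinary dynamic programming does not apply. The graph records only the positive interactions. Every other pair may interact negatively, so fixing a separator does not make its two sides independent. For pathwidth $w$, the best guarantee we know how to draw from earlier work is exponentially small, of order $4^{-w}$ (Fact 3). We prove the following.

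1. For pathwidth $w$, the ratio $(1-\varepsilon)/(4w+5)$ is attained in time $2^{O(w^3/\varepsilon)}n^{O(1)}$, and no polynomial-query algorithm exceeds $2/(w+2)$ (Thm. 10, Cor. 15).
2. For a separator hierarchy of height $h$, the optimal ratio lies between $1/(4h+1+\varepsilon)$ and $1/(h+1)$ (Thms. 8 and 14). The size of the separators affects only the running time.
3. For treewidth $w$, the ratio $\Omega(1/\log n)$ is attained in time $n^{O(w)}$. For polylogarithmic $w$, the optimal ratio in quasi-polynomial time is $\Theta(\log\log n/\log n)$ (Cors. 11 and 15).
4. For fixed treewidth $w$, no polynomial-query algorithm exceeds $O(w^{-2}\log w)$ (Thm. 16).

The method rests on a family of upper bounds for $\theta$, each of which can be maximized by dynamic programming. Each bound is tied to a candidate solution. At that solution the bound telescopes, and is at most $4h+1$ times the value of a set that we can exhibit. Regret minimization then finds a mixture of bounds that is small everywhere. Related work is compared in §6.

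## §2. Background

Throughout, $\theta:2^V\to\mathbb R_{\ge0}$ is given by a value oracle and $V^*$ is a maximizer. An algorithm has *ratio* $\beta$ if its output has expected value at least $\beta\,\theta(V^*)$. Arithmetic, and sampling from an explicit distribution, have unit cost. We write $\theta(A\mid S)=\theta(S\cup A)-\theta(S)$. The *second difference* of $\theta$ at distinct $u,v\notin S$ is $\theta(u\mid S\cup v)-\theta(u\mid S)$.

Let $G=(V,E)$ have cut function $\delta$. We say that $G$ *decomposes* $\theta$ if $\theta/\alpha=f-\delta$ for some submodular $f$ and some $\alpha>0$. The graph $G$, and a path or tree decomposition where one is needed, are part of the input. We never need $\alpha$.

**Fact 1:** $G$ decomposes $\theta$ iff every second difference of $\theta$ at a non-adjacent pair is at most $0$.

Proof: A function is submodular iff all its second differences are at most $0$. Those of $\delta$ equal $-2$ on edges and $0$ on other pairs. Take $\alpha$ large. □

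Thus $G$ decomposes $\theta$ exactly when it contains the supermodular dependency graph of Feige and Izsak [6]. From now on $G$ decomposes $\theta$. Two sets are *separated* if they are disjoint and no edge joins them.

**Fact 2:** Let $A$ and $C$ be separated, let $S$ be disjoint from both, and let $A'\subseteq A$. Then

(a) $\theta(A\mid S\cup C)\le\theta(A\mid S)$;

(b) $\theta(A'\mid S)-\theta(A'\mid S\cup C)\le\theta(A\mid S)-\theta(A\mid S\cup C)$.

Proof: The left side of (a) minus the right side is a sum of second differences, one for each pair in $A\times C$. For (b), apply (a) to $A\setminus A'$ with base set $S\cup A'$. □

**Fact 3:** If $G$ is $\chi$-colorable, then a uniformly random subset of $V$ has ratio $4^{-\chi}$.

Proof: A uniformly random set has ratio $1/4$ for a non-negative submodular function [7]. With all other elements fixed, $\theta$ is such a function on each color class. Starting from $V^*$, randomize one class at a time. □

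Graphs of pathwidth or treewidth $w$ are $(w+1)$-colorable, which gives the benchmark of §1.

Our basic tool bounds $\theta$ by a sum over separated blocks. Let $U_1,\dots,U_m$ be pairwise separated, with union $U$, and let $Y$ be disjoint from $U$. Write $U_{<i}=U_1\cup\dots\cup U_{i-1}$. The *greedy split* of $U$ over $Y$ starts with $R=R'=\emptyset$. For $i=1,\dots,m$ it adds $U_i$ to $R$ if $\theta(U_i\mid Y\cup R)\ge\theta(U_i\mid Y\cup R')$, and to $R'$ otherwise. Its *gap* is
$$\kappa=\theta(R\mid Y)+\theta(R'\mid Y)-\theta(U\mid Y).$$

**Prop. 4 (Splitting):** For every $O\subseteq U$,
$$\theta(O\mid Y)\le\sum_{i}\theta(O\cap U_i\mid Y\cup U_{<i})+2\kappa .$$

Proof: For $S\subseteq U$ put $g(S)=\theta(S\mid Y)$ and
$$r(S)=g(S)-\sum_i g(S\cap U_i\mid U_{<i}).$$
We must show that $r(O)\le2\kappa$.

The sets $R\setminus O$ and $R'\setminus O$ are separated, so Fact 2(a) gives $g(O)+g(U)\le g(O\cup R)+g(O\cup R')$. The sum in the definition of $r$ satisfies the same relation with equality, block by block. Since $r(U)=0$,
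$$r(O)\le r(O\cup R)+r(O\cup R').$$

Now let $S\supseteq R$. Expanding $g(S)$ block by block, and using Fact 2(a) and then Fact 2(b), we get
$$\begin{aligned}
r(S)&=\sum_i\big[g(S\cap U_i\mid S\cap U_{<i})-g(S\cap U_i\mid U_{<i})\big]\\
&\le\sum_i\big[g(S\cap U_i\mid R\cap U_{<i})-g(S\cap U_i\mid U_{<i})\big]\\
&\le\sum_i\big[g(U_i\mid R\cap U_{<i})-g(U_i\mid U_{<i})\big]
=\sum_i g(U_i\mid R\cap U_{<i})-g(U).
\end{aligned}$$
The same holds with $R'$ in place of $R$. By the greedy rule,
$$\sum_i\max\{g(U_i\mid R\cap U_{<i}),\,g(U_i\mid R'\cap U_{<i})\}=g(R)+g(R').$$
Hence $r(O)\le2\,[g(R)+g(R')]-2g(U)=2\kappa$. □

## §3. A Bounding and Maximization Procedure

A *separator hierarchy* for $G$ is a rooted tree whose nodes $t$ carry possibly empty *bags* $B_t$ that partition $V$. The ends of every edge must lie in one bag, or in the bags of a node and one of its ancestors. The root $\rho$ has level $0$ and an empty bag. We use the following notation.

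- $t^-$ is the parent of $t$.
- $A_t$ is the union of the bags on the path from $\rho$ to $t$, including $B_t$.
- $D_t$ is the union of the bags strictly below $t$, and $U_t=B_t\cup D_t$.
- $V_{>j}$ is the union of the bags at levels greater than $j$.
- $h$ is the largest level, $N$ is the number of nodes, and $k=\max_t|A_t|$.

Draw the tree in the plane, and write $u<t$ if $u$ and $t$ have the same level and $u$ is to the left of $t$. In that case $U_u$ and $U_t$ are separated.

A *policy* $\pi$ specifies a set $\pi(t,\sigma)\subseteq B_t$ for every $t\ne\rho$ and every $\sigma\subseteq A_{t^-}$. It generates a set $Z\subseteq V$ from the top down, by the rule $Z\cap B_t=\pi(t,Z\cap A_{t^-})$. Let $Z_j=Z\setminus V_{>j}$, so that $Z_0=\emptyset$ and $Z_h=Z$.

We also run the policy with one path overridden. For $t$ at level $j$ and $\sigma\subseteq A_t$, let $Z(t,\sigma)$ be the set that equals $\sigma$ on $A_t$, is generated by the same rule on all other bags of level at most $j$, and contains nothing deeper. Define
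$$Y_t(\sigma)=Z(t,\sigma)\cup\bigcup_{u<t}D_u,\qquad
Q_t(\sigma)=Y_t(\sigma)\setminus\Big(B_t\cup\bigcup_{u>t}B_u\Big).$$

Let $R_t(\sigma),R'_t(\sigma)$ be the greedy split of $D_t$ over $Y_t(\sigma)$. Its blocks are the sets $U_c$ for the children $c$ of $t$, taken from left to right. Let $\kappa_t(\sigma)$ be its gap, which is $0$ at a leaf. Put
$$\lambda_t(\sigma)=\theta\big((\sigma\cap B_t)\cup D_t\mid Q_t(\sigma)\big)-\theta\big(D_t\mid Y_t(\sigma)\big),$$
and note that $\lambda_\rho=0$. Finally, define
$$e_t(\sigma)=\lambda_t(\sigma)+2\kappa_t(\sigma),\qquad
L_\pi(O)=\theta(\emptyset)+\sum_te_t(O\cap A_t).$$

Let $R_j$ be the union of the sets $R_t(Z\cap A_t)$ over the nodes $t$ of level $j$, and define $R'_j$ likewise. The *candidates* of $\pi$ are $Z$ and the sets $Z_j\cup R_j$ and $Z_j\cup R'_j$ for $0\le j<h$.

The algorithm below chooses policies by regret matching [9], organized over the tree as in counterfactual regret minimization [13].

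**Alg. HM (Hierarchy Maximization)**

Input: An oracle for $\theta$, a separator hierarchy, and $\varepsilon\in(0,1)$.

Output: An approximate maximizer of $\theta$.

Initialization: Set $\mathrm{Reg}(t,\sigma,s)=0$ for all $t\ne\rho$, $\sigma\subseteq A_{t^-}$ and $s\subseteq B_t$. Set $T=\lceil2^k(16N^2/\varepsilon)^2\rceil$.

Procedure: Perform $T$ rounds of steps 1–4, and then step 5.

1) For each $(t,\sigma)$, let $p(s\mid t,\sigma)$ be proportional to the positive part of $\mathrm{Reg}(t,\sigma,s)$, or uniform if no entry is positive. Draw all the entries $\pi(t,\sigma)$ independently from these distributions. *(Sampling)*

2) Compute $e_t(\sigma)$ for every $t$ and every $\sigma\subseteq A_t$. Query the candidates of $\pi$. *(Bounding)*

3) From the leaves upward, compute
$$W_t(\sigma)=e_t(\sigma)+\sum_{c:\,c^-=t}\overline W_c(\sigma),\qquad
\overline W_c(\sigma)=\sum_{s\subseteq B_c}p(s\mid c,\sigma)\,W_c(\sigma\cup s).$$
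*(Averaging)*

4) Add $W_t(\sigma\cup s)-\overline W_t(\sigma)$ to each $\mathrm{Reg}(t,\sigma,s)$. *(Updating)*

5) Output the best set queried during the run.

The analysis has three parts. We first show that $L_\pi$ is a valid bound, whatever the policy.

**Prop. 5:** $\theta(O)\le L_\pi(O)$ for every policy $\pi$ and every $O\subseteq V$.

Proof: Fix $O$, and evaluate $Y_t,Q_t,\kappa_t,\lambda_t$ at $\sigma=O\cap A_t$. Let $g_t=\theta(O\cap D_t\mid Y_t)$, so that $g_\rho=\theta(O)-\theta(\emptyset)$. By Prop. 4,
$$g_t\le2\kappa_t+\sum_{c:\,c^-=t}\theta(O\cap U_c\mid P_c),\tag{1}$$
where $P_c$ is the union of $Y_t$ and the blocks $U_u$ of the siblings $u$ to the left of $c$.

Fix a child $c$ of $t$. The policy works from the top down, so $Z(c,O\cap A_c)$ agrees with $Z(t,O\cap A_t)$ on all levels above that of $c$. Therefore
$$P_c=Z(t,O\cap A_t)\cup\bigcup_{u<c}U_u=Q_c\cup\bigcup_{u<c}B_u.$$
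Write $o=O\cap B_c$. The set $P_c\setminus Q_c$ is separated from $U_c$, so Fact 2(a) gives
$$\theta(O\cap U_c\mid P_c)\le\theta(O\cap U_c\mid Q_c)=\theta(o\mid Q_c)+\theta(O\cap D_c\mid Q_c\cup o).$$
Next, $Y_c$ is the union of $Q_c\cup o$ and a subset of $\bigcup_{u>c}B_u$. That subset is separated from $D_c$, so Fact 2(b) gives
$$\theta(O\cap D_c\mid Q_c\cup o)-g_c\le\theta(D_c\mid Q_c\cup o)-\theta(D_c\mid Y_c).$$
Together these show that $\theta(O\cap U_c\mid P_c)\le g_c+\lambda_c$. Substituting in (1),
$$g_t\le2\kappa_t+\sum_{c:\,c^-=t}(g_c+\lambda_c).$$
Sum over all $t$ and cancel the terms $g_c$ with $c\ne\rho$. □

Second, the bound is small at the set that the policy itself generates.

**Prop. 6:** If $\pi$ generates $Z$, then
$$L_\pi(Z)\le\theta(Z)+2\sum_{j=0}^{h-1}\big[\theta(Z_j\cup R_j)+\theta(Z_j\cup R'_j)-\theta(Z_j)-\theta(Z_j\cup V_{>j})\big].$$
In particular, $L_\pi(Z)$ is at most $4h+1$ times the value of the best candidate of $\pi$.

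Proof: Evaluate everything at $\sigma=Z\cap A_t$. For $t$ at level $j$ we then have $Z(t,\sigma)=Z_j$, and so $Y_t=Z_j\cup\bigcup_{u<t}D_u$. Summing over level $j$ from left to right,
$$\sum_t\theta(D_t\mid Y_t)=\theta(Z_j\cup V_{>j})-\theta(Z_j).\tag{2}$$
For $j\ge1$ we also have $Q_t=Z_{j-1}\cup\bigcup_{u<t}\big((Z\cap B_u)\cup D_u\big)$, and so
$$\sum_t\theta\big((Z\cap B_t)\cup D_t\mid Q_t\big)=\theta(Z_j\cup V_{>j})-\theta(Z_{j-1}).$$
Hence the terms $\lambda_t$ of level $j$ sum to $\theta(Z_j)-\theta(Z_{j-1})$. Over all levels they sum to $\theta(Z)-\theta(\emptyset)$.

For the gaps, Fact 2(a) gives, on level $j$,
$$\sum_t\theta(R_t\mid Y_t)\le\sum_t\theta\Big(R_t\;\Big|\;Z_j\cup\bigcup_{u<t}R_u\Big)=\theta(Z_j\cup R_j)-\theta(Z_j),$$
and similarly for $R'$. Adding these two inequalities and subtracting (2) bounds the sum of the $\kappa_t$ on level $j$ by the $j$th bracket in the statement. The gaps on level $h$ vanish. The last claim follows from $\theta\ge0$. □

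Third, averaging over the rounds makes the bound small at every set at once. Let $\pi_1,\dots,\pi_T$ be the sampled policies, let $M$ be the value of the output, and put
$$\Lambda=\max_{O\subseteq V}\frac1T\sum_{\tau=1}^TL_{\pi_\tau}(O).$$

**Prop. 7:** $\mathbb E\Lambda\le(4h+1+\varepsilon)\,\mathbb EM$.

Proof: Each queried value lies in $[0,M]$, so $|e_t(\sigma)|\le8M$ and $|W_t(\sigma)|\le8NM$.

Fix $(t,\sigma)$. Let $x$ be the vector $\mathrm{Reg}(t,\sigma,\cdot)$ before some round, and let $y$ be its increment in that round. Since $y$ has mean zero under $p(\cdot\mid t,\sigma)$, we have $\langle x^+,y\rangle=0$. Thus
$$\|(x+y)^+\|^2\le\|x^++y\|^2=\|x^+\|^2+\|y\|^2\le\|x^+\|^2+2^k(16NM)^2 .$$
After $T$ rounds, every entry of $\mathrm{Reg}$ is therefore at most $16NM\sqrt{2^kT}\le\varepsilon MT/N$.

In each round, the recursion of step 3 gives, for every $O$,
$$L_\pi(O)-\theta(\emptyset)-W_\rho(\emptyset)=\sum_{t\ne\rho}\big[W_t(O\cap A_t)-\overline W_t(O\cap A_{t^-})\big].$$
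Summed over the rounds, the right side becomes a sum of fewer than $N$ entries of $\mathrm{Reg}$. Hence
$$\Lambda\le\frac1T\sum_\tau\big[\theta(\emptyset)+W^{\tau}_\rho(\emptyset)\big]+\varepsilon M,\tag{3}$$
where $W^\tau$ denotes the table of round $\tau$.

Now condition on the history before one round, so that $p$ is fixed. Unrolling step 3 gives
$$W_\rho(\emptyset)=\sum_t\sum_{\sigma\subseteq A_t}\Pr[Z\cap A_t=\sigma]\;e_t(\sigma).$$
The event $Z\cap A_t=\sigma$ depends only on entries of $\pi$ at nodes on the path from $\rho$ to $t$. The number $e_t(\sigma)$ depends only on entries at nodes off that path, because $\sigma$ overrides the path. So the two are independent, and
$$\mathbb E\big[\theta(\emptyset)+W_\rho(\emptyset)\big]=\mathbb E\,L_\pi(Z).$$
By Prop. 6, $L_\pi(Z)\le(4h+1)M$ in every round. Take expectations in (3). □

**Thm. 8:** HM has ratio $1/(4h+1+\varepsilon)$ and runs in time $4^k\,\mathrm{poly}(n,N,1/\varepsilon)$.

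Proof: Prop. 5 gives $\theta(V^*)\le\Lambda$, and Prop. 7 gives the ratio. Each of the $T$ rounds takes time $2^k\,\mathrm{poly}(n,N)$. □

Exponential dependence on $k$ is unavoidable, since $K_k$ decomposes the indicator function of any one subset of a $k$-element set.

## §4. Extensions and Properties of the Procedure

Graphs of small pathwidth need not have shallow hierarchies with small bags, as a long path shows. We repair this by discarding a few elements, following the shifting idea of Baker [1].

**Fact 9:** If $X_1,\dots,X_m$ are pairwise separated, then for every $O\subseteq V$,
$$\frac1m\sum_i\theta(O\setminus X_i)\ge\Big(1-\frac1m\Big)\theta(O).$$

Proof: Let $X=\bigcup_iX_i$. Start from $O\setminus X$ and restore the sets $O\cap X_i$ one at a time. By Fact 2(a), the $i$th step gains at least $\theta(O)-\theta(O\setminus X_i)$. The total gain is $\theta(O)-\theta(O\setminus X)\le\theta(O)$. □

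**Thm. 10:** Given a path decomposition of $G$ of width $w\ge1$, the ratio $(1-\varepsilon)/(4w+5)$ is attained in time $2^{O(w^3/\varepsilon)}n^{O(1)}$.

Proof: Let $\omega=w+1$, $m=\lceil2\omega/\varepsilon\rceil$ and $G_1=G$. For $j=1,\dots,\omega$, suppose that the induced subgraph $G_j$ has a path decomposition with non-empty bags of size at most $\omega-j+1$. (If $G_j$ has no vertices, all the sets below are empty.) Let $K_1$ be the first bag. Let $K_{a+1}$ be the first bag after $K_a$ that is disjoint from $K_a$, for as long as there is one.

The bags containing a given vertex are consecutive. Hence the $K_a$ are pairwise disjoint, and $K_a$ is separated from $K_{a'}$ whenever $|a-a'|\ge2$. Every bag meets some $K_a$. So $G_{j+1}=G_j-\bigcup_aK_a$ has a path decomposition with bags smaller by one, and $G_{\omega+1}$ has no vertices.

Choose $i\in\{1,\dots,m\}$ uniformly, independently for each $j$. Let $X^j$ be the union of the $K_a$ with $a\equiv2i\pmod{2m}$, and let $V^j$ be the union of the other $K_a$. The $m$ possible values of $X^j$ are pairwise separated. With $X=\bigcup_jX^j$, applying Fact 9 once for each $j$ gives
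$$\mathbb E\,\theta(V^*\setminus X)\ge(1-1/m)^\omega\,\theta(V^*)\ge(1-\varepsilon/2)\,\theta(V^*).$$

We now build a hierarchy for $G-X$. Its nodes at level $j$ are the components of $G[V^j\cup\dots\cup V^\omega]$. The parent of a component is the component on the preceding level that contains it, or $\rho$ if $j=1$. Its bag is its intersection with $V^j$. An edge between $V^j$ and $V^{j'}$, with $j\le j'$, lies inside one component of level $j$, so this is a separator hierarchy.

A component of level $j$ is connected in $G_j-X^j$, so it meets fewer than $2m$ of the sets $K_a$ chosen in $G_j$. Hence $h\le\omega$, $k\le2m\omega^2$ and $N\le\omega n+1$. Run HM with parameter $\varepsilon/2$ on the restriction of $\theta$ to subsets of $V\setminus X$. The resulting ratio is at least
$$\frac{1-\varepsilon/2}{4\omega+1+\varepsilon/2}\ge\frac{1-\varepsilon}{4w+5}.\qquad\square$$

**Cor. 11:** Given a tree decomposition of $G$ of width $w\ge1$, and an integer $h\ge1$, the ratio $1/(4h+2)$ is attained in time $2^{O(hwn^{1/h})}n^{O(1)}$. In particular, $\Omega(1/\log n)$ is attained in time $n^{O(w)}$, and $\Omega(\log\log n/\log n)$ in time $2^{O(w\log^2n)}$.

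Proof: Let $b=\lceil n^{1/h}\rceil$. In a subgraph with $\nu$ vertices, one can delete fewer than $b$ bags of the decomposition so that every remaining component has at most $\nu/b$ vertices. To do so, root the decomposition and repeatedly take a lowest bag whose subtree holds more than $\nu/b$ unmarked vertices. Delete that bag and mark those vertices.

Use the deleted vertices as a bag of the hierarchy, and recurse on the components. After $h-1$ levels the components have at most $b$ vertices, and they form the bags of level $h$. Then $k\le hb(w+1)$, and Thm. 8 applies. For the last two claims take $h=\lceil\log_2n\rceil$ and $h=\lceil\log n/\log\log n\rceil$. □

We close this section with two properties of HM. First, like the method of [3], it can be interrupted. After any round, the average of the functions $L_{\pi_\tau}$ found so far is an upper bound on $\theta$, by Prop. 5. It is a sum of terms that each depend on one set $O\cap A_t$, so dynamic programming finds its maximum. This certifies an upper bound on $\theta(V^*)$ that holds with certainty.

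Second, HM makes the same choices if a constant is added to $\theta$. So Thms. 8 and 10 and Cor. 11 apply to an arbitrary real-valued set function, with values measured from its minimum.

## §5. Lower Bounds

Our hard instances hide a good solution behind a symmetry, as in [7] and [12]. The new ingredient is a way to stack many hidden gains so that they add up, while the gains that an algorithm can see exclude one another.

Take a complete $b$-ary tree, $b\ge2$, and give each non-root node $c$ a bag of two adjacent vertices. A *labeling* $\xi$ calls one vertex of each bag good and the other bad. For $S\subseteq V$, let $x_c$ and $y_c$ indicate whether $S$ contains the good and the bad vertex of $c$. Call $c$ *balanced* if $x_c+y_c=1$.

Fix $\varepsilon\in(0,1/2]$ and let $\varphi(z)=\max\{|z|-\varepsilon,0\}^2$. For a non-empty family $F$ of non-root nodes, define
$$d_F=\frac1{|F|}\sum_{c\in F}(x_c-y_c),\qquad s_F=\frac1{|F|}\sum_{c\in F}(x_c+y_c-1),$$
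let $u_F$ be the fraction of the nodes of $F$ that are unbalanced, and put
$$g_F=\varphi(d_F)-s_F^2+u_F .$$
All of these are functions of $S$. Neither $s_F$ nor $u_F$ depends on $\xi$.

**Fact 12:**

i) $|s_F|\le u_F$ and $g_F\ge0$.

ii) At two vertices from different nodes, the second differences of $g_F$ and of $g_F-u_F$ are at most $0$.

iii) Adding a vertex of a node of $F$ raises $s_F$ by $1/|F|$ and changes $g_F$ by at most $5/|F|$.

Proof: Part i) is immediate. For ii), we may assume that both nodes are in $F$. Since $\varphi'$ is $2$-Lipschitz, $\varphi(d_F)$ contributes at most $2/|F|^2$. The term $-s_F^2$ contributes $-2/|F|^2$, and $u_F$ contributes $0$. For iii), both $\varphi(z)$ and $z^2$ are $2$-Lipschitz on $[-1,1]$. □

**Prop. 13:** Suppose that $\theta_\xi\ge0$ depends on $\xi$ only through the terms $\varphi(d_F)$ of at most $n$ families, each of size at least $b$. Let $\theta_0$ be obtained by replacing these terms with $0$. Suppose that $\theta_0\le a$ everywhere, and that $\max\theta_\xi\ge a'>0$ for every $\xi$. Then any randomized algorithm making at most $q$ queries has, on some $\theta_\xi$, ratio at most
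$$a/a'+2n(q+1)e^{-\varepsilon^2b/2}.$$

Proof: Choose $\xi$ uniformly. For fixed $S$, each $d_F$ is an average of at least $b$ independent variables in $[-1,1]$ with mean zero. By Hoeffding's inequality, $\theta_\xi(S)\ne\theta_0(S)$ with probability at most $2ne^{-\varepsilon^2b/2}$.

Fix the algorithm's coins and answer its queries from $\theta_0$. The queries and the output are then at most $q+1$ fixed sets. If $\theta_\xi$ agrees with $\theta_0$ on all of them, the run on $\theta_\xi$ is identical and has ratio at most $a/a'$. Otherwise its ratio is at most $1$. Apply the union bound and average over the coins. □

Below, $\ell(t)$ is the level of $t$ and $C(t)$ is its family of children. A uniformly random path from the root to a leaf passes through $t$ with probability $b^{-\ell(t)}$.

**Thm. 14:** For $h\ge1$ and $b\ge2$, there is a graph on $n\le4b^h$ vertices with the following properties. It has pathwidth at most $2h-1$, and a separator hierarchy of height $h$ with $k=2h$. On the non-negative functions that it decomposes, every $q$-query algorithm has ratio at most
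$$\frac1{1+h(1-\varepsilon)^2}+2n(q+1)e^{-\varepsilon^2b/2}.$$

Proof: Use the tree of height $h$, and join the vertices of each node to those of all its ancestors. The sets $A_t$ for the leaves $t$, taken from left to right, form a path decomposition of width $2h-1$.

Let $I_t=1$ if every non-root node on the path to $t$, including $t$, is balanced, and let $I_t=0$ otherwise. Define
$$\theta_\xi=1+\sum_{t\text{ internal}}b^{-\ell(t)}\,I_t\,\big(g_{C(t)}-u_{C(t)}\big).$$

The term of $t$ involves only $A_t$ and the vertices of $C(t)$. Each vertex of $A_t$ is adjacent to all the other vertices involved. So a non-adjacent pair of involved vertices lies in two different children of $t$. By Fact 12 ii) and Fact 1, the graph decomposes $\theta_\xi$.

The sum $\sum_tb^{-\ell(t)}I_tu_{C(t)}$ is the probability that a random path contains an unbalanced node, so it is at most $1$. Since $g_{C(t)}\ge0$, we get $\theta_\xi\ge0$. In $\theta_0$ the last factor of each term is $-s_{C(t)}^2$, so $\theta_0\le1$.

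On the set of good vertices, every node is balanced and every $d_{C(t)}$ equals $1$. Each of the $h$ internal levels then contributes $(1-\varepsilon)^2$. Apply Prop. 13. □

**Cor. 15:**

i) For fixed $w\ge1$, no algorithm making polynomially many queries has ratio above $2/(w+2)$ on graphs of pathwidth $w$. Hence the optimal ratio is $\Theta(1/w)$.

ii) For fixed $c\ge1$, every algorithm making at most $\exp((\ln n)^c)$ queries has ratio $O_c(\log\log n/\log n)$ for infinitely many $n$, even on graphs of treewidth at most $\log n$. Hence, for polylogarithmic treewidth, the optimal quasi-polynomial-time ratio is $\Theta(\log\log n/\log n)$.

Proof: For i), take $h=\lfloor(w+1)/2\rfloor\ge w/2$ in Thm. 14. Let $b\to\infty$ and then $\varepsilon\to0$. The argument applies whenever $q=\exp(o(n^{1/h}))$.

For ii), take $\varepsilon=1/2$ and $b=\lceil h^{4c}\rceil$, with $h$ large. Then $\ln n=\Theta_c(h\ln h)$, so $(\ln n)^c\le h^{2c}=o(b)$. The bound of Thm. 14 is $O(1/h)$, and $h=\Theta_c(\log n/\log\log n)$.

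The matching algorithms are those of Thm. 10 and Cor. 11. □

One might expect Thm. 10 to hold with treewidth in place of pathwidth. It does not. We now stack $r$ phases of $r$ levels each, while keeping only one node of each finished phase adjacent to what follows.

**Thm. 16:** For fixed $w\ge3$, every algorithm making polynomially many queries has ratio $O(w^{-2}\log w)$ on graphs of treewidth $w$.

Proof: Let $r=\lfloor(w+1)/4\rfloor$ and $\varepsilon=1/2$. Use the tree of height $r(r+1)$. Call a non-root node a *flag* if its level is divisible by $r+1$.

*The graph.* Let $\Gamma(t)$ consist of the flags on the path from the root to $t$, together with the nodes of that path that come after its last flag. The path includes $t$. If it has no flag, $\Gamma(t)$ consists of all its non-root nodes. Join the vertices of each non-root node $c$ to those of every node of $\Gamma(c^-)$.

Since $\Gamma(c)\subseteq\{c\}\cup\Gamma(c^-)$, the sets $\{c\}\cup\Gamma(c^-)$ give a tree decomposition. Each of them has at most $2r$ nodes, so the treewidth is at most $4r-1\le w$. The vertices of each $\Gamma(t)$ form a clique.

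*The function.* Call an internal node $t$ *active* if its children are not flags. There are $r^2$ levels of active nodes. For active $t$, let $F(t)$ be the family of its descendants on the next flag level. Let $I_t$ indicate that all nodes of $\Gamma(t)$ are balanced. With $H=1+\ln r$, define
$$\theta_\xi=25H+\sum_{t\text{ active}}b^{-\ell(t)}\,I_t\,\big(g_{C(t)}\,g_{F(t)}-25\,s_{C(t)}\,s_{F(t)}\big).$$

The families $C(t)$ and $F(t)$ are disjoint, and the vertices of $\Gamma(t)$ are adjacent to all their vertices. So a non-adjacent pair involved in the term of $t$ lies in two different nodes of $C(t)\cup F(t)$. If both nodes are in the same family, the second difference is at most $0$ by Fact 12 i) and ii). If there is one in each, then by Fact 12 iii) the product $g_{C(t)}g_{F(t)}$ contributes at most $25/(|C(t)||F(t)|)$, and the last term contributes exactly the negative of this. Thus the graph decomposes $\theta_\xi$.

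*The main estimate.* We claim that for every $S$,
$$\sum_{t\text{ active}}b^{-\ell(t)}\,I_t\,u_{C(t)}\,u_{F(t)}\le H.\tag{4}$$
Let $t_0,t_1,\dots$ be a random path. For $1\le i\le r$, let $J_i$ indicate that the $i$th flag is the first unbalanced flag on the path, and put $f_i=\mathbb EJ_i$. Then $\sum_if_i\le1$.

Let phase $i$ consist of the active levels $\ell$ with $(i-1)(r+1)\le\ell<i(r+1)$. For these levels put $m_\ell=\mathbb E[J_i\mid t_\ell]$. This is a martingale with values in $[0,1]$ and mean $f_i$, and $m_\ell=u_{F(t_\ell)}$ whenever $I_{t_\ell}=1$. Moreover, $u_{C(t_\ell)}$ is the probability that $t_{\ell+1}$ is unbalanced, given $t_\ell$. So phase $i$ contributes to (4) exactly
$$\mathbb E\sum_\ell m_\ell\cdot\mathbf 1\big[I_{t_\ell}=1\text{ and }t_{\ell+1}\text{ is unbalanced}\big].$$
At most one level of the phase has a nonzero indicator, because an unbalanced $t_{\ell+1}$ belongs to $\Gamma(t_{\ell'})$ for every later $\ell'$ in the phase. By Doob's maximal inequality, the contribution is at most
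$$\mathbb E\max_\ell m_\ell\le\int_0^1\min\{1,f_i/z\}\,dz\le\frac1r+f_i\ln r .$$
Summing over $i$ proves (4).

*Conclusion.* By Fact 12 i) and (4), $\theta_\xi\ge0$. In $\theta_0$ each $g_F$ is replaced by a number between $0$ and $u_F$, so (4) gives $\theta_0\le25H+26H=51H$. On the set of good vertices, each active level contributes $\varphi(1)^2=1/16$, so $\max\theta_\xi\ge r^2/16$. Since $n\le4b^{r(r+1)}$, letting $b\to\infty$ in Prop. 13 bounds the ratio by $816(1+\ln r)/r^2$. □

## §6. Conclusions

We have shown that the shape of the graph in the decomposition $f-\delta$ controls approximability. Each level of separators adds only a constant to the reciprocal of the ratio, and this loss is necessary. We now compare these results with earlier work.

Byrnes [3] introduced the decomposition and gave an exact exponential-time method. He also showed that the maximizer can be sought among the dominating sets of $G$, apart from small exceptions. Feige and Izsak [6], and Feldman and Izsak [8], obtained guarantees in terms of the maximum degree of the same graph. Chen, Teng and Zhang [4] extended these to a weaker parameter, the supermodular width. Those results concern monotone functions under constraints, whereas our functions are non-monotone and our graphs may have vertices of degree $n-1$.

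The elementary submodular rank of Sonthalia, Seigal and Montúfar [11] amounts to the vertex cover number of $G$, and their algorithm enumerates the subsets of a cover. Dynamic programming maximizes $\theta$ exactly when *all* its interactions lie on a graph of bounded treewidth [5]. That hypothesis is much stronger than ours, under which even the edgeless graph allows every submodular function.

The block marginals in Prop. 4 are a block form of the chain bound used in the Submodular-Supermodular Procedure of Narasimhan and Bilmes [10]. There it serves as a lower bound and leads to a local optimum. Here the gap of a greedy split turns it into an upper bound, and the telescoping in Prop. 6 leads to a global guarantee. The regret argument in Prop. 7 is standard [9, 13], apart from the independence that lets the payoffs depend on the sampled policy.

We have not determined the optimal polynomial-time ratio for treewidth as a function of $w$ alone. It lies between $2^{-O(w)}$, by Fact 3, and $O(w^{-2}\log w)$, by Thm. 16. It also remains open whether the running time in Thm. 10 can be reduced to $2^{O(w)}n^{O(1)}$.
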